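\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\def\R{\mathbb R}
\def\T{\mathbb T}
\def\E{\mathbb E}
\def\M{\mathcal M}
\def\F{\mathcal F}
\def\a{\alpha}
\def\g{\gamma}
\def\ve{\varepsilon}
\def\ac{{\rm ac}}
\def\hf{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
{\Large\bf Limit Optimal Values at Almost Every Initial State: a Linear Programming Formula for Conformal and Affine Expanding Control Systems in Discrete Time}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

{\small {\bf Abstract.} We prove a pointwise ergodic theorem for deterministic optimal control in discrete time. The system has a smooth uniformly expanding part, which is one-dimensional, conformal, or affine with a fixed matrix, and possibly a contracting part driven by it. The state constraint amounts to boundedness, and it can be met from a set of states with nonempty interior. For every such system, every compact control set and every continuous cost, the Ces\`aro and Abel limits of the optimal values exist at almost every viable initial state. Both equal the value of the usual linear program over stationary measures, restricted to measures whose expanding marginal is absolutely continuous. The sets of occupational measures converge as well, without convexification. An expanding system on the two-dimensional torus shows that the limit may exist almost nowhere if the restriction on the expanding part is dropped.}

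\section{Introduction}

The linear programming (LP) approach replaces a control problem with minimization over measures that satisfy linear balance equations (see \cite{GQ}, \cite{GPS} and references therein). For viable compact systems in discrete time, Gaitsgory, Parkinson and Shvartsman \cite{GPS} proved that the Ces\`aro and Abel limits of the optimal values exist and equal the value of an infinite-dimensional LP problem, provided that the initial state is also optimized. In an unstable system the best initial states can be exceptional, and this value may be out of reach from a typical state. In this paper we find the limits at {\em almost every given} initial state for a class of unstable systems. They are obtained by restricting the same LP problem to absolutely continuous measures.

Let $\M$ be $\R^m$ or $\T^m=\R^m/\mathbb Z^m$, and let $U$ and $Z$ be compact metric spaces ($Z$ may be a point). We consider the system
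\begin{equation}\label{sys}
\begin{aligned}
&x(t+1)=F(x(t),u(t)),\qquad z(t+1)=H(x(t),z(t),u(t)),\\
&x(t)\in X,\qquad u(t)\in U,\qquad t=0,1,\dots,
\end{aligned}
\end{equation}
where $F:\M\times U\to\M$ and $H:\M\times Z\times U\to Z$ are continuous and $X\subset\M$ is compact. We write $y=(x,z)$, $f=(F,H)$, $Y=X\times Z$ and $G=\{(y,u)\in Y\times U\,|\,f(y,u)\in Y\}$. A process is admissible if $(y(t),u(t))\in G$ at each step. Denote by $\Lambda$ the set of $x_0\in\M$ from which some control keeps $x(\cdot)$ bounded. Our assumptions are as follows.

\medskip
A1. {\em The maps $F(\cdot,u)$ are of class $C^2$, with first and second derivatives bounded uniformly in $(x,u)$. For some $\theta<1$ and some Euclidean norm, $\|(D_xF)^{-1}\|\le\theta$, and $H$ is $\theta$-Lipschitz in $z$.}

\medskip
A2. {\em The set $\Lambda$ is contained in $X$ and has nonempty interior.} (On the torus this means that $X=\Lambda=\T^m$.)

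\medskip
A3. {\em There are a constant $K$ and a matrix $A$, with all eigenvalues of modulus greater than one, such that every product
$$\Phi=D_xF(x(n-1),u(n-1))\cdots D_xF(x(0),u(0))$$
along a solution of the first equation in \eqref{sys} satisfies $\|\Phi A^{-k}\|\le K$ and $\|A^k\Phi^{-1}\|\le K$ for some integer $k=k(\Phi)\ge0$.}

\medskip
Given A1, Assumption A3 holds with $A=2I$ if $m=1$ or, more generally, if each $D_xF$ is a multiple of an orthogonal matrix. It also holds if $F(x,u)=Ax+b(u)$. In particular, A1 and A3 hold for any unstable linear plant with no eigenvalue on the unit circle and any compact input set: take the unstable and stable components as $x$ and $z$, use adapted norms, and let $Z$ be a large ball.

For a continuous $g:\M\times Z\times U\to\R$, consider the optimal values
$$
V(S,y_0):=\min\sum_{t=0}^{S-1}g(y(t),u(t)),\qquad
V_\a(y_0):=\min\sum_{t=0}^{\infty}\a^tg(y(t),u(t)),
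$$
where $\a\in(0,1)$, the minima are over admissible processes with $y(0)=y_0$, and $\min\emptyset=+\infty$. Let $\Gamma(S,y_0)$ and $\Gamma_\a(y_0)$ be the sets of occupational measures
$$
\frac1S\sum_{t=0}^{S-1}\delta_{(y(t),u(t))}\qquad\hbox{and}\qquad(1-\a)\sum_{t=0}^\infty\a^t\delta_{(y(t),u(t))}
$$
of these processes. They lie in the space $\mathcal P(G)$ of probability measures on $G$. We fix a metric for its weak$^*$ topology and denote the corresponding Hausdorff distance by $\rho_H$. The LP problem of \cite{GPS} is
$$
g^*:=\min_{\g\in W}\int g\,d\g,\qquad
W:=\Big\{\g\in\mathcal P(G)\,\Big|\,\int\big(\varphi(f(y,u))-\varphi(y)\big)\,d\g=0\ \ \forall\varphi\in C(Y)\Big\}.
$$
The problem studied here is
\begin{equation}\label{LP}
g^{\ac}:=\inf_{\g\in W^{\ac}}\int g\,d\g,
\end{equation}
where $W^{\ac}$ is the convex set of those $\g\in W$ whose $x$-marginal is absolutely continuous with respect to Lebesgue measure. Its dual value $\mu^{\ac}$ is the supremum of the numbers $\mu$ for which there is a Borel function $\psi:Y\to[-\infty,0]$ such that
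\begin{equation}\label{dual}
\begin{aligned}
&\psi(y)\le g(y,u)-\mu+\psi(f(y,u))\quad\hbox{for all }(y,u)\in G,\\
&\psi(x,\cdot)\hbox{ is finite for almost every }x\in X.
\end{aligned}
\end{equation}

We prove that, under A1--A3, for almost every $x_0\in\Lambda$ and every $z_0\in Z$,
\begin{equation}\label{res1}
\lim_{S\to\infty}\frac1SV(S,y_0)=\lim_{\a\uparrow1}(1-\a)V_\a(y_0)=g^{\ac}=\mu^{\ac}
\end{equation}
and
\begin{equation}\label{res2}
\lim_{S\to\infty}\rho_H\big(\Gamma(S,y_0),{\rm cl}\,W^{\ac}\big)=\lim_{\a\uparrow1}\rho_H\big(\Gamma_\a(y_0),{\rm cl}\,W^{\ac}\big)=0.
\end{equation}
These are counterparts, for a given initial state, of the two asymptotic theorems of \cite{GPS}. No controllability, genericity or arithmetic condition is required, and no convex hull appears in \eqref{res2}.

For example, let $1<\beta\le2$, $x(t+1)=\beta x(t)-u(t)$, $U=\{0,1\}$, $g=u$ and $X=\Lambda=[0,1/(\beta-1)]$. Then $V(S,x)$ is the least number of ones among the first $S$ digits of an expansion of $x$ in base $\beta$. By \eqref{res1}, it equals $g^{\ac}S+o(S)$ for almost every $x$, whatever the base. Here $g^*=0$, whereas $g^{\ac}>0$ because words with few ones cover an exponentially small set.

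Much is known about the limits in \eqref{res1} when they are regular in $y_0$. Uniform convergence of either family implies that of the other \cite{LS}, and convergence holds under nonexpansivity conditions \cite{R}, \cite{QR}. In \cite{BGS} the limits are estimated by a pair of LP problems that depend on $y_0$, and are identified when they exist and are continuous. In general the two limits may differ and that pair may have a duality gap \cite{S}. These results do not give the typical value of an expanding system. Already for the uncontrolled doubling map with $g=-\cos2\pi x$, the limit is $0$ almost everywhere and $-1$ on a dense set, and the dual bound of \cite{BGS} is $-1$.

With a single control, the existence of the limit follows from Birkhoff's theorem and the existence of an absolutely continuous invariant measure \cite{KS}. Jenkinson, Li, Liao and Zhang \cite{JLLZ} develop ergodic optimization over all orbits of a multi-valued map, and point to the multiplicity of forward orbits as an obstacle to an analogue of Birkhoff's theorem. For expansions in non-integer bases, attainable digit frequencies and minimal mean digits are studied in \cite{B} and \cite{D}, and the almost everywhere growth rate of the number of expansions in a Pisot base is studied in \cite{FS}. We know of no earlier result that gives \eqref{res1} for the class A1--A3.

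The main difficulty is the lower bound. The Katznelson--Weiss proof of Birkhoff's theorem \cite{KW} tiles an orbit with favourable blocks and uses an invariant measure to bound what is left. In a control system, following a favourable block changes the distribution of the later states, and no invariant measure is given. We work with random control words that restore a fixed density exactly, and improve them one time scale after another. The total improvement is bounded, and this bounds the sum over all scales of the volumes of unusually cheap initial states. The restoring construction is related to the coupling method of Young \cite{Y}, and the dual function is, up to sign, the available storage of Willems \cite{W}.

Section \ref{S2} collects preliminary facts. Section \ref{S3} introduces the random words and their occupational measures. Relations \eqref{res1} and \eqref{res2} are proved in Sections \ref{S4} and \ref{S5}. Section \ref{S6} shows that A3 cannot be omitted. Two auxiliary lemmas are proved in Section \ref{S7}.

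\section{Preliminaries}\label{S2}

Assumptions A1--A3 are in force except in Section \ref{S6}. Lebesgue measure is denoted by $|\cdot|$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on the system, on $g$, and on the balls $Q,B$ chosen below.

By Hadamard's global inverse function theorem, $F(\cdot,u)$ (or any of its lifts, on the torus) is a diffeomorphism of $\R^m$ with a $\theta$-Lipschitz inverse. If $\M=\R^m$, put $\Lambda_0=\Lambda$, call each control $a=u$ a {\em letter}, and let $\phi_a=F(\cdot,u)^{-1}$. If $\M=\T^m$, put $\Lambda_0=[0,1]^m$. A letter $a$ is then a control $u$ together with a lift of $F(\cdot,u)$ whose inverse $\phi_a$ satisfies $\phi_a(\Lambda_0)\cap\Lambda_0\ne\emptyset$.

In both cases the points $\phi_a(0)$ form a bounded set, $\Lambda_0$ is compact, and $\Lambda_0\subset\bigcup_a\phi_a(\Lambda_0)$. Fix an open ball $Q$ containing $\Lambda_0$ (and $X$, if $\M=\R^m$) such that $\phi_a(Q)\subset Q$ for all $a$.

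For a word $w=a_0\dots a_{n-1}$ put
$$\ell(w)=n,\qquad\phi_w=\phi_{a_0}\circ\dots\circ\phi_{a_{n-1}},\qquad Q_w=\phi_w(Q).$$
We call $Q_w$ the {\em cell} of $w$. For $x\in Q$ and $z\in Z$, the controls of $w$ steer $(\phi_w(x),z)$ to a state with first component $x$. This process is called a {\em segment with word $w$}. It is admissible if $x\in\Lambda_0$. Conversely, every admissible process of finite length is such a segment (on the torus, lift its states to $\Lambda_0$).

Fix an open ball $B$ with $\bar B\subset\Lambda_0$, and a Lipschitz probability density $\nu$ that is positive on $B$ and zero elsewhere. Let $\nu_w$ be the density of the image of $\nu\,dx$ under $\phi_w$, and let $\bar\nu_w=|Q_w|\nu_w$. For a function $h$ on $\R^m$, let $[h]_k$ be the Lipschitz constant of $h\circ A^{-k}$. Fix $\vartheta\in(0,1)$ such that $\|A^{-k}\|\le C\vartheta^k$ for $k\ge0$. Then
\begin{equation}\label{scale}
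[h]_{k'}\le C\vartheta^{k'-k}[h]_k\quad\hbox{for }k'\ge k.
\end{equation}

\begin{Lemma}\label{geom}
One can assign an integer $k(w)\ge0$ to each word so that the following hold.

{\rm(a)} $c|Q_w|\le|\det D\phi_w|\le C|Q_w|$ on $Q$, and $c\ell(w)-C\le k(w)\le C\ell(w)+C$. For every $k\ge0$, the cells with $k\le k(w)\le k+C$ cover $\Lambda_0$.

{\rm(b)} Every family of cells has a finite disjoint subfamily whose total measure is at least $c$ times the measure of the union of the family.

{\rm(c)} For every $h$, the Lipschitz constant of $h\circ\phi_w$ on $Q$ is at most $C[h]_{k(w)}$.

{\rm(d)} The function $\bar\nu_w$ is supported in $\phi_w(\bar B)$, $\bar\nu_w\le C$, and $[\bar\nu_w]_{k(w)}\le C$.
\end{Lemma}

\begin{Lemma}\label{decomp}
Let $h\ge0$ be $L$-Lipschitz and vanish outside $B$. There are countably many nonempty words $w$ and weights $q_w\ge0$ such that
$$h=\sum_wq_w\nu_w\quad\hbox{a.e.},\qquad\sum_wq_w\ell(w)^2\le CL.$$
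\end{Lemma}

Both lemmas are proved in Section \ref{S7}. Let $R(w)$ be the supremum of the total cost of the segments with word $w$.

\begin{Lemma}\label{cost}
We have $|R(w)|\le C\ell(w)$ and $R(vw)\le R(v)+R(w)$. There is a nonincreasing sequence $\ve_n\to0$ such that every segment with a word $w$ of length $n$ has total cost at least $R(w)-n\ve_n$.
\end{Lemma}

{\bf Proof.} The first two assertions follow from the definition. Two segments with word $w$ satisfy $|x(t)-x'(t)|\le C\theta^{n-t}$. The map $H$ is uniformly continuous on compact sets and contracts in $z$. Hence for each $\delta>0$ there is $T$, independent of $w$, such that the segments are $\delta$-close for $T\le t\le n-T$. It remains to use the uniform continuity of $g$. \hf

\begin{Lemma}\label{reach}
Let $B'\subset B$ have full measure in $B$. Almost every point of $\Lambda_0$ can be steered admissibly into $B'$.
\end{Lemma}

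{\bf Proof.} The set $N=\Lambda_0\setminus\bigcup_w\phi_w(B)$ is compact. Apply Lemma \ref{geom}(b) to the cells of words of length $n$ that meet $N$. The sets $\phi_w(B)$ of the selected words are disjoint, do not meet $N$, and lie within distance $C\theta^n$ of $N$. Their total measure is at least $c|N|$. Letting $n\to\infty$ gives $|N|=0$. Countably many of the open sets $\phi_w(B)$ already cover their union, and each $\phi_w$ preserves null sets. \hf

\section{Codes and Their Occupational Measures}\label{S3}

A {\em code} is a probability distribution $p$ on a countable set of nonempty words such that
\begin{equation}\label{code}
\sum_wp_w\nu_w=\nu\quad\hbox{a.e.},\qquad\sum_wp_w\ell(w)^2<\infty.
\end{equation}
We also use the term for a random word with this distribution. Codes exist by Lemma \ref{decomp}. Mixtures of two codes and concatenations of independent codes are codes. Define
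\begin{equation}\label{gbar}
\bar g:=\inf_{\rm codes}\frac{\E R(w)}{\E\ell(w)},\qquad\Delta(w):=R(w)-\bar g\,\ell(w).
\end{equation}
Then $\Delta$ is subadditive, $|\Delta(w)|\le C\ell(w)$, and $\E\Delta(w)\ge0$ for every code.

Let $w_1,w_2,\dots$ be independent codes. The point
$$x_0=\lim_{n\to\infty}\phi_{w_1\dots w_n}(x)$$
does not depend on $x\in Q$. It has density $\nu$, since by \eqref{code} each random map $\phi_{w_i}$ preserves this density. The controls of $w_1w_2\dots$ generate a trajectory from $x_0$ that is in $\bar B$ at the end of every word, so it is admissible. Consequently, if these controls have some property with probability one, then almost every $x_0\in B$ has an admissible control with that property.

For a code $p$, take independent words $w_i$, $i\in\mathbb Z$, with distribution $p$, and let $w_1$ start at time $0$. They determine $x(t)$ and $u(t)$ for all $t\in\mathbb Z$. Since $H$ contracts, they also determine a unique solution $z(t)$, $t\in\mathbb Z$. Put
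$$
\g_p:=\frac1{\E\ell(w_1)}\,\E\sum_{t=0}^{\ell(w_1)-1}\delta_{(y(t),u(t))}.
$$

\begin{Proposition}\label{Pcode}
For every code $p$ we have $\g_p\in W^{\ac}$ and
\begin{equation}\label{approx}
0\le\E R(w)-\E\ell(w)\int g\,d\g_p\le\E\big[\ell(w)\ve_{\ell(w)}\big].
\end{equation}
For almost every $x_0\in\Lambda$ and every $z_0$, there is an admissible control whose occupational measures converge to $\g_p$, both as $S\to\infty$ and as $\a\uparrow1$.
\end{Proposition}

{\bf Proof.} The states $y(0)$ and $y(\ell(w_1))$ have the same distribution, so telescoping gives $\g_p\in W$. The point at the end of $w_1$ has density $\nu$ and is independent of $w_1$. Hence the $x$-marginal of $\g_p$ is a countable mixture of the densities $\nu_v$, where $v$ is a suffix of a word of $p$. Thus $\g_p\in W^{\ac}$. Inequality \eqref{approx} follows from Lemma \ref{cost}.

By the ergodic theorem for the sequence $(w_i)$, the occupational measures taken up to the end of $w_n$ converge to $\g_p$ almost surely. Since $\ell(w_n)=o(n)$ almost surely, this holds for all horizons, and therefore for the Abel means too. A change of $z(0)$ does not affect the limit. This proves the last assertion for almost every $x_0\in B$, and Lemma \ref{reach} extends it to $\Lambda$. \hf

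\begin{Proposition}\label{Pupper}
For almost every $x_0\in\Lambda$ and every $z_0$, there is an admissible control such that
$$\limsup_{S\to\infty}\frac1S\sum_{t=0}^{S-1}g(y(t),u(t))\le\bar g.$$
\end{Proposition}

{\bf Proof.} Choose codes $p^i$ for which $\E\Delta(w)\le\E\ell(w)/i$. Let the words $w_n$ be independent with distributions $p^{i(n)}$, where $i(n)\to\infty$ so slowly that $\E\ell(w_n)^2=O(\sqrt n)$. By Kolmogorov's strong law, the sums $\sum_{l\le n}\Delta(w_l)$ and $\sum_{l\le n}\ell(w_l)$ differ from their means by $o(n)$ almost surely. By the Borel--Cantelli lemma, $\ell(w_{n+1})=o(n)$. The second mean is at least $n$, and the ratio of the first mean to the second tends to zero. This gives the inequality for almost every $x_0\in B$. Now apply Lemma \ref{reach}. \hf

\section{Validity of \eqref{res1}}\label{S4}

\begin{Theorem}\label{T1}
Let A1--A3 hold and let $g$ be continuous. For almost every $x_0\in\Lambda$ and every $z_0\in Z$, the relations \eqref{res1} are valid, and there is an admissible control whose average cost converges to $g^{\ac}$.
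\end{Theorem}

The main step is the following estimate.

\begin{Proposition}\label{Pkey}
There is $\kappa>0$ with the following property. Let $\epsilon>0$ and $L_j=\kappa5^j$. Let $E_j$ be the union of the cells $Q_w$ such that
\begin{equation}\label{cheap}
L_j\le\ell(w)<L_{j+1},\qquad\Delta(w)\le-2\epsilon\,\ell(w).
\end{equation}
Then $\sum_j|E_j|<\infty$.
\end{Proposition}

{\bf Proof.} A {\em marked code} is a countably valued random pair $(w,\xi)$ in which $w$ is a code, $\xi\ge\Delta(w)$ and $\E\xi^2<\infty$. By \eqref{gbar}, every marked code has $\E\xi\ge0$. For all $j$ beyond a sufficiently large $j_0$, we construct marked codes $(w_j,\xi_j)$ with $\ell(w_j)\ge5^j$. To start, let $w_{j_0}$ be a concatenation of $5^{j_0}$ independent codes, and let $\xi_{j_0}=\Delta(w_{j_0})$.

Suppose that $(w_{j-1},\xi_{j-1})$ is constructed. Concatenate five independent copies and add their marks. This gives a marked code $(v,\eta)$ with
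$$\ell(v)\ge5^j,\qquad\bar\eta:=\E\eta=5\,\E\xi_{j-1},\qquad s^2:={\rm Var}\,\eta=5\,{\rm Var}\,\xi_{j-1}.$$
Put $b_j=\epsilon L_j$. We take $j_0$ so large that $b_{j_0}\ge1$.

\medskip
{\em Step 1: packing the cheap cells.} Fix a word $w^0$ and $c_0>0$ such that $\nu\ge c_0$ on $Q_{w^0}$. A long word whose cell contains the centre of $B$ has this property. Apply Lemma \ref{geom}(b) to the words \eqref{cheap}, and put $w^0$ in front of each selected word. We obtain a finite family $\F$ of words with disjoint cells contained in $Q_{w^0}$. For large $j$,
$$\Delta(w)\le-b_j\quad(w\in\F),\qquad\sum_{w\in\F}|Q_w|\ge c|E_j|.$$
Define
$$r:=\frac{c_1\sum_{w\in\F}\bar\nu_w}{\max\{\nu,c_0\}},\qquad\lambda_w:=c_1|Q_w|.$$
By Lemma \ref{geom}(d), we can choose $c_1>0$, independent of $j$, so that $0\le r\le1$. Then
\begin{equation}\label{rnu}
r\nu=\sum_{w\in\F}\lambda_w\nu_w,\qquad\pi_j:=\sum_{w\in\F}\lambda_w=\int r\nu\,dx\in\big[\,c|E_j|,\,1\,\big].
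\end{equation}

The summands in $r$ have disjoint supports. By Lemma \ref{geom}(a),(d) and \eqref{scale}, we therefore have $[r]_k\le C$ for some integer $k\le C(L_{j+1}+1)$. On the other hand, $k(v)\ge c5^j-C$. Fix $\kappa$ so small that $k(v)-k\ge c5^j$ for large $j$. By \eqref{scale} and Lemma \ref{geom}(c), for every value of $v$ the function $r\circ\phi_v$ is $\delta_j$-Lipschitz on $Q$, where
$$\delta_j:=C\vartheta^{c5^j},\qquad\sum_j\delta_j<\infty.$$

\medskip
{\em Step 2: restoring the density.} For each value of $v$, put
$$r_v:=\sup_B\,r\circ\phi_v,\qquad\bar r_v:=\int r\nu_v\,dx.$$
Then $0\le\bar r_v\le r_v\le1$, and $\E\bar r_v=\pi_j$ by \eqref{code} and \eqref{rnu}. The function $(r_v-r\circ\phi_v)\nu$ is nonnegative, $C\delta_j$-Lipschitz, and zero outside $B$. By Lemma \ref{decomp}, it equals $\sum_{v'}q_{v,v'}\nu_{v'}$, where
\begin{equation}\label{repair}
\sum_{v'}q_{v,v'}=r_v-\bar r_v,\qquad\sum_{v'}q_{v,v'}\ell(v')^2\le C\delta_j.
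\end{equation}
Taking images under $\phi_v$ gives
$$(1-r)\nu_v=(1-r_v)\nu_v+\sum_{v'}q_{v,v'}\nu_{vv'}.$$
Since $v$ is a code, we also have $\nu=\E\nu_v$ and $\nu_w=\E\nu_{wv}$. Splitting $\nu$ as $r\nu+(1-r)\nu$, we obtain
\begin{equation}\label{identity}
\nu=\E\Big[\sum_{w\in\F}\lambda_w\nu_{wv}+(1-r_v)\nu_v+\sum_{v'}q_{v,v'}\nu_{vv'}\Big].
\end{equation}

Define the distribution of $(w_j,\xi_j)$ by multiplying the probability of each value of $(v,\eta)$ by the following weights:
$$
\begin{array}{lll}
\hbox{word}&\hbox{mark}&\hbox{weight}\\[2pt]
wv\ \ (w\in\F)\qquad&\eta-b_j&\lambda_w\\
v&\eta&1-r_v\\
vv'&\eta+\Delta(v')\qquad&q_{v,v'}.
\end{array}
$$
The total mass is $\pi_j+\E(1-\bar r_v)=1$. Identity \eqref{identity} is the first condition in \eqref{code}, and the second moments are finite by \eqref{repair}. Each mark is at least the value of $\Delta$ on its word, by subadditivity. Hence $(w_j,\xi_j)$ is a marked code with $\ell(w_j)\ge5^j$.

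\medskip
{\em Step 3: the gain at scale $j$.} By \eqref{repair} and the bound $|\Delta(v')|\le C\ell(v')$,
$$
\E\xi_j\le\pi_j(\bar\eta-b_j)+\E[(1-\bar r_v)\eta]+C\delta_j
=\bar\eta-\pi_jb_j-\E[\bar r_v(\eta-\bar\eta)]+C\delta_j.
$$
Since $\E\bar r_v^2\le\pi_j$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{mean}
\E\xi_j\le\bar\eta-\pi_jb_j+\sqrt{\pi_j}\,s+C\delta_j.
\end{equation}
The first row of the table contributes $\pi_j(s^2+b_j^2)$ to $\E(\xi_j-\bar\eta)^2$. The other two rows together contribute at most $2s^2+C\delta_j$. Therefore
\begin{equation}\label{var}
{\rm Var}\,\xi_j\le3s^2+\pi_jb_j^2+C\delta_j.
\end{equation}

Put $e_j=\E\xi_j/b_j$ and $\sigma_j={\rm Var}\,\xi_j/b_j^2$. Both are nonnegative. As $b_j=5b_{j-1}$, we have $\bar\eta/b_j=e_{j-1}$ and $s^2/b_j^2=\sigma_{j-1}/5$. From \eqref{mean}, \eqref{var} and the inequality $\sqrt{\pi_j\sigma_{j-1}/5}\le\pi_j/2+\sigma_{j-1}/10$, we get
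$$
e_j\le e_{j-1}-\tfrac12\pi_j+\tfrac1{10}\sigma_{j-1}+C\delta_j,\qquad
\sigma_j\le\tfrac35\sigma_{j-1}+\pi_j+C\delta_j.
$$
Consequently,
$$
0\le e_j+\tfrac14\sigma_j\le e_{j-1}+\tfrac14\sigma_{j-1}-\tfrac14\pi_j+C\delta_j.
$$
Summing over $j$ shows that $\sum_j\pi_j<\infty$. By \eqref{rnu}, this proves the proposition. \hf

\begin{Proposition}\label{Plower}
For almost every $x_0\in X$ and every $z_0$,
$$\liminf_{S\to\infty}\frac1SV(S,y_0)\ge\bar g.$$
\end{Proposition}

{\bf Proof.} Let $\epsilon>0$, and suppose that $V(S,y_0)\le(\bar g-3\epsilon)S$ for arbitrarily large $S$. By Lemma \ref{cost}, the words of the corresponding optimal processes satisfy $\Delta(w)\le-2\epsilon S$ once $S$ is large. Their cells contain $x_0$, so $x_0$ belongs to infinitely many of the sets $E_j$. By Proposition \ref{Pkey} and the Borel--Cantelli lemma, such points form a null set. Let $\epsilon\to0$ along a sequence. \hf

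\begin{Proposition}\label{PLP}
We have $\bar g=g^{\ac}=\mu^{\ac}=\inf_p\int g\,d\g_p$, the infimum being over codes.
\end{Proposition}

{\bf Proof.} Proposition \ref{Pcode} gives $g^{\ac}\le\inf_p\int g\,d\g_p\le\bar g$. Conversely, let $\g\in W^{\ac}$. Draw $y(0)$ from the $y$-marginal of $\g$, and draw each $u(t)$ from the conditional distribution of $u$ under $\g$ given $y=y(t)$. Since $\g\in W$, this is a stationary admissible process with marginal $\g$. By Birkhoff's theorem, its average cost converges to a random variable with mean $\int g\,d\g$. The distribution of $x(0)$ is absolutely continuous, so this variable is at least $\bar g$ almost surely by Proposition \ref{Plower}. Thus $g^{\ac}\ge\bar g$.

If $(\mu,\psi)$ satisfies \eqref{dual}, then iteration and the bound $\psi\le0$ give $V(S,y)\ge\mu S+\psi(y)$. Proposition \ref{Pupper} and $|\Lambda|>0$ imply $\mu\le\bar g$. For $\mu<\bar g$, put
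$$\psi(y):=\inf_{S\ge0}\big(V(S,y)-\mu S\big),\qquad V(0,\cdot):=0.$$
This function is nonpositive, and it is Borel because each $V(S,\cdot)$ is lower semicontinuous. It satisfies the first line of \eqref{dual}, since $V(S+1,y)\le g(y,u)+V(S,f(y,u))$ on $G$. It satisfies the second by Proposition \ref{Plower}. Hence $\mu^{\ac}=\bar g$. \hf

{\bf Proof of Theorem \ref{T1}.} Take $x_0\in\Lambda$ outside the null sets of Propositions \ref{Pupper} and \ref{Plower}. Then $V(S,y_0)/S\to\bar g$, and the average cost of the control from Proposition \ref{Pupper} converges to $\bar g$. Its Abel means converge to the same number, so $\limsup_{\a\uparrow1}(1-\a)V_\a(y_0)\le\bar g$. For every admissible process,
$$
(1-\a)\sum_{t=0}^\infty\a^tg(y(t),u(t))=(1-\a)^2\sum_{S=1}^\infty\a^{S-1}\sum_{t=0}^{S-1}g(y(t),u(t))\ge(1-\a)^2\sum_{S=1}^\infty\a^{S-1}V(S,y_0).
$$
The right-hand side tends to $\bar g$ as $\a\uparrow1$. Proposition \ref{PLP} completes the proof. \hf

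\section{Validity of \eqref{res2}}\label{S5}

\begin{Theorem}\label{T2}
Let A1--A3 hold. For almost every $x_0\in\Lambda$ and every $z_0\in Z$, the relations \eqref{res2} are valid. In particular, the exceptional null set in \eqref{res1} can be chosen independently of $g$.
\end{Theorem}

{\bf Proof.} Let $W_0$ be the closure of the set of all measures $\g_p$. We first show that $W_0$ is convex. Let $p,p'$ be codes with mean lengths $l,l'$, and let $\tau\in[0,1]$. Define a code $p_n$ as follows: with probability $\tau$ concatenate $n$ independent words of $p$, and otherwise concatenate $n$ independent words of $p'$.

The $n$-fold concatenation of $p$ generates the same measure $\g_p$, and likewise for $p'$. All words of the two concatenations have length at least $n$. Applying \eqref{approx} to these two codes and to $p_n$, for each continuous $g$, we find that
$$\g_{p_n}\to\frac{\tau l\,\g_p+(1-\tau)l'\,\g_{p'}}{\tau l+(1-\tau)l'}.$$
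Thus $W_0$ is convex. By Proposition \ref{PLP}, every continuous function on $G$ has the same minimal integral over $W_0$ and over the compact convex set ${\rm cl}\,W^{\ac}$. By separation, $W_0={\rm cl}\,W^{\ac}$.

Choose a countable dense set of costs in $C(G)$, and countably many codes whose measures are dense in $W_0$. Discard the corresponding null sets of Theorem \ref{T1} and Proposition \ref{Pcode}, and let $x_0$ be any remaining point. If $\g$ is a limit point of $\Gamma(S,y_0)$ as $S\to\infty$, or of $\Gamma_\a(y_0)$ as $\a\uparrow1$, then
$$\int g\,d\g\ge\min_{\g'\in W_0}\int g\,d\g'$$
for the chosen costs, and hence for all continuous costs. So $\g\in W_0$. In the other direction, each chosen $\g_p$ is the limit of both kinds of occupational measures of a single control from $y_0$. Since $\mathcal P(G)$ is compact, these two facts give \eqref{res2}. \hf

\section{A Counterexample without A3}\label{S6}

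Assumption A3 provides the covering property in Lemma \ref{geom}(b). For long thin curved cells this property can fail, as it does for Nikodym sets (see \cite{M}). The controller can then obtain a gain whose price falls due after the horizon. The next theorem shows that this can destroy the limit.

\begin{Theorem}\label{T3}
For every integer $r\ge2$ there is a system on $\T^2$, with $Z$ a point and $U$ countable and compact, that satisfies A1 and A2 and has the following properties. The maps $F(\cdot,u)$ form a compact subset of $C^r$, and for a smooth cost depending only on the state,
$$\liminf_{S\to\infty}\frac1SV(S,y_0)\le-\frac1{12},\qquad\limsup_{S\to\infty}\frac1SV(S,y_0)\ge-\frac1{24}$$
at almost every $y_0$.
\end{Theorem}

{\bf Proof.} Denote the coordinates by $(p,q)$ and the distance to $\mathbb Z$ by $\|\cdot\|$. Let $\chi:\T\to[0,1]$ be smooth, with $\chi(p)=0$ for $\|p\|\le1/8$ and $\chi=1$ on $I=[1/4,3/4]$. Let $\zeta:\R\to[0,1]$ be smooth, supported in $[1,2]$, and equal to $1$ on $[5/4,7/4]$. Fix an integer $\beta\ge16+\max|\chi'|$, and put
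$$N=4\beta,\qquad\varphi=(\sqrt5-1)/2,\qquad K_j=12\,(j+5)!\quad(j\ge1).$$
Let $b>\beta^{12r}$ be a large integer. Let $\Omega$ be the set of functions
$$\omega(p)=l\,b^{-K_j/2}\zeta(\beta^{K_j}p),\qquad p\in[0,1),$$
where $j\ge1$ and $l$ is an integer with $0\le l<b^{5K_j/12}$. We call $j$ the level of $\omega$. The $C^r$ norm of $\omega$ is $O(b^{-K_j/12}\beta^{rK_j})$. Hence $\Omega$, which contains $0$, is compact in $C^r$, and it lies in the unit ball if $b$ is large.

Take $U=\{-N,\dots,N\}\times\Omega$. For $u=(k,\omega)$ define
$$F(p,q,u)=\big(\beta p+\{k\varphi\}\chi(p),\ bq+\omega(p)\big),$$
where $\{\cdot\}$ is the fractional part. Assumptions A1 and A2 hold. The cost is
$$g=1-\chi(p)-\tfrac32\tau(q),$$
where $\tau:\T\to[0,1]$ is smooth, equals $1$ for $\|q\|\le1/b$, and vanishes for $\|q\|\ge2/b$.

\medskip
{\em The lower limit.} The control $(0,0)$ brings almost every $p_0$ into $I$ in finite time, so we may assume that $p_0\in I$. Fix $K=K_j$. The first $n$ multiples of the golden ratio are $O(1/n)$-dense in $\T$. Hence for $T=K+O(1)$ there is an integer $0\le m_T<\beta^T$ such that
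$$\beta^Tp_0+m_T\varphi\in\beta^{-K}[5/4,7/4]\pmod1.$$
The points $0,\varphi,2\varphi$ leave gaps shorter than $1/2$ in $\T$. So for $0<t<T$ we can choose $m_t\in\lfloor m_T\beta^{t-T}\rfloor+\{0,1,2\}$ with $\beta^tp_0+m_t\varphi\in I$. Put $m_0=0$. The controls $k_t=m_{t+1}-\beta m_t$ satisfy $|k_t|\le N$ and give $p(t)=\beta^tp_0+m_t\varphi$ for $t\le T$. Each of these $T$ steps has nonpositive cost.

At time $T$ we have $\zeta(\beta^Kp(T))=1$. Choose $\omega$ of level $j$ so that $q(T+1)$ is within $b^{-K/2}$ of $b^{-K/12}\mathbb Z$, and use $\omega=0$ afterwards. Then $\tau(q(T+1+i))=1$ for $K/12\le i<K/2$. The total cost over the horizon $T+1+K/2=3K/2+O(1)$ is at most
$$1+\frac K2-\frac32\cdot\frac{5K}{12}=1-\frac K8.$$
Letting $j\to\infty$ gives the first inequality.

\medskip
{\em The upper limit.} Let $n=n_j=\lfloor\sqrt{K_jK_{j+1}}\rfloor$, so that $K_j/n\to0$ and $n/K_{j+1}\to0$. Fix $p_0$ and $k_0,\dots,k_{n-1}$. They determine $p(\cdot)$. Let $\Theta$ be the number of times $t<n$ with $\|p(t)\|\le1/8$.

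Call $t<n$ {\em active of level $i$} if $p(t)\in\beta^{-K_i}[1,2]$. A function $\omega$ of level $i$ vanishes at $p(t)$ unless $t$ is active of that level. After such a time, whatever the controls, $p$ is multiplied by $\beta$ at each step and satisfies $\|p\|\le1/8$ throughout the window $[t,t+K_i)$. Two overlapping windows end at the same time and have different levels. Since $K_{i+1}\ge6K_i$, the sum of the numbers $K_i$ over the active times of levels $i\le j$ is at most $\frac65(\Theta+K_j)$.

For large $j$, the terms of levels greater than $j$ change $q(t)$, $t<n$, by at most $nb^nb^{-K_{j+1}/12}<1/b$. With these terms omitted, we have $q(t)=b^tq_0+d_t$. The number of possible sequences $(d_t)$ is at most
$$b^{\frac5{12}\cdot\frac65(\Theta+K_j)}=b^{(\Theta+K_j)/2}.$$

If the total cost is less than $-n/24$, then $\|b^tq_0+d_t\|\le3/b$ at more than $\frac23\Theta+\frac n{36}$ times. Given the later base $b$ digits of $q_0$, this condition at time $t$ allows at most seven values of the digit in position $t+1$. So for a fixed sequence $(d_t)$, the set of such $q_0$ has measure at most $2^n7^nb^{-2\Theta/3-n/36}$. Summing over the sequences $(d_t)$ and $(k_t)$ and integrating over $p_0$, we obtain
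$$\big|\{y_0\,|\,V(n,y_0)<-n/24\}\big|\le\big(14(2N+1)\big)^nb^{K_j/2-n/36}.$$
If $b$ is large enough, this is at most $2^{-n}$ for all large $j$. The Borel--Cantelli lemma gives the second inequality. \hf

We do not know whether A3 can be omitted when $U$ is finite. State constraints that exclude some bounded trajectories are also outside the scope of Theorems \ref{T1} and \ref{T2}.

\section{Appendix}\label{S7}

{\bf Proof of Lemma \ref{geom}.} Put $J_w=|\det D\phi_w|$. By A1, the functions $\log J_a$ are uniformly bounded and uniformly Lipschitz, and $J_a\le\theta^m$. Since the maps $\phi_a$ contract, $\log J_w$ is $C$-Lipschitz for every word $w$. Hence $J_w$ is comparable to $|Q_w|$ on $Q$.

Apply A3 to $\Phi=(D\phi_w(x))^{-1}$. For the resulting $k$, the number $J_w(x)$ is comparable to $|\det A|^{-k}$. Thus $k$ varies by at most $C$ as $x$ ranges over $Q$. Let $k(w)$ be one of its values. Then, on $Q$,
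\begin{equation}\label{shape}
\|A^{k(w)}D\phi_w\|\le C,\qquad\|(D\phi_w)^{-1}A^{-k(w)}\|\le C,\qquad c\le|Q_w|\,|\det A|^{k(w)}\le C.
\end{equation}

The last relation gives the bounds on $k(w)$ in (a). It also shows that appending a letter changes $k(w)$ by at most $C$. Each point of $\Lambda_0$ lies in the cells of all prefixes of some infinite word. Taking the first prefix with $k(w)\ge k$ completes the proof of (a).

To prove (b), first pass to a finite subfamily that covers at least half of the measure of the union. Examine its cells in the order of increasing $k(w)$, and keep a cell if it misses those already kept. Let $B_C$ denote the ball of radius $C$ centred at the origin. By \eqref{shape}, $Q_w\subset x+A^{-k(w)}B_C$ for each $x\in Q_w$. A rejected cell $Q_w$ meets a kept cell $Q_v$ with $k(v)\le k(w)$. Since the powers of $A^{-1}$ are bounded, all such cells lie, together with $Q_v$, in one translate of $A^{-k(v)}B_{C'}$. Its measure is at most $C|Q_v|$. This proves (b).

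Assertion (c) follows from the first bound in \eqref{shape} and the convexity of $Q$. Finally, $\bar\nu_w\circ\phi_w=|Q_w|\nu/J_w$ is bounded by $C$, is $C$-Lipschitz, and is supported in $\bar B\subset Q$. Together with the second bound in \eqref{shape}, this gives (d). \hf

{\bf Proof of Lemma \ref{decomp}.} By homogeneity, assume that $L=1$. Then $h\le C$. Put $\tau_i=2^{-i}$ and $k_i=b(i+1)^2$, where $b$ is a large integer. Starting with $h_0=h$, we construct $h_{i+1}=h_i-s_i$ so that $0\le s_i\le h_i$ and
\begin{equation}\label{si}
[s_i]_k\le C\vartheta^{k-k_i}\quad\hbox{for }k\ge k_{i+1}.
\end{equation}
The constants below do not depend on $i$, and those in \eqref{si} do not depend on $b$.

Suppose that $s_0,\dots,s_{i-1}$ are constructed. By \eqref{scale} and \eqref{si}, for $k\ge k_i$,
$$[h_i]_k\le C\vartheta^{k_i}+C\sum_{l<i}\vartheta^{k_i-k_l}\le C\vartheta^{b(2i+1)}.$$
By Lemma \ref{geom}(c), if $b$ is large enough, then $h_i$ oscillates by at most $\tau_i/2$ on every cell with $k(w)\ge k_i$.

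For $n\ge1$, consider the cells with $k_i\le k(w)\le k_i+C$ that meet the set $\{h_i>n\tau_i\}$. They cover this set, since it lies in $B\subset\Lambda_0$. Let $\F_n$ be the subfamily given by Lemma \ref{geom}(b), and put
$$s_i:=c_1\tau_i\sum_{n\ge1}\sum_{w\in\F_n}\bar\nu_w.$$
If $x\in Q_w$ with $w\in\F_n$, then $h_i(x)>n\tau_i/2$. So at most $2h_i(x)/\tau_i$ terms are nonzero at $x$, and $s_i\le h_i$ for a suitable constant $c_1>0$. At most $C/\tau_i$ of the families $\F_n$ are nonempty, and each has disjoint cells. Hence \eqref{si} follows from Lemma \ref{geom}(d) and \eqref{scale}. Moreover,
$$\int s_i\,dx\ge c\,\tau_i\sum_{n\ge1}|\{h_i>n\tau_i\}|\ge c\Big(\int h_i\,dx-\tau_i|B|\Big),$$
where we may take $c\le1/4$. Therefore
$$\int h_{i+1}\,dx\le(1-c)\int h_i\,dx+C2^{-i},$$
and so $\int h_i\,dx\le C(1-c)^i$.

It follows that $h=\sum_is_i$ almost everywhere. Each $s_i$ is a finite nonnegative combination of densities $\nu_w$, of total weight at most $C(1-c)^i$. Its words are nonempty if $b$ is large, and with $b$ now fixed their lengths are at most $C(i+1)^2$. Since $\sum_i(1-c)^i(i+1)^4<\infty$, the lemma follows. \hf

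\end{document}
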